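# The Learning Curve of Gradient Descent on Over-Parameterized ReLU Networks for Every Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that a wide two-layer ReLU network, trained by gradient descent (GD) and stopped early, has regression risk $O(\varepsilon_n^2)$ for bounded covariates, where $\varepsilon_n$ is the critical radius of the Neural Tangent Kernel (NTK). We determine the risk itself. For every distribution on a bounded subset of $\mathbb R^d$, every target in a ball of the NTK space, and every training time up to interpolation, the expected risk is within constant factors of an explicit expression. The constants do not depend on the distribution. This settles whether early stopping is minimax optimal without distributional assumptions: the rate $\varepsilon_n^2$ is always within a factor $(\log n)^{1/2}$ of the minimax risk, optimally stopped GD is always within $(\log n)^{1/3}$, and both factors are attained. It also gives an exact criterion for overfitting: GD run for time $\tau_n\to\infty$ is consistent if and only if $nP(B(X,n/\tau_n))\to\infty$ in probability.

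## I. Introduction

A sufficiently wide network trained by GD follows kernel regression with its NTK [3]. Sharp statistical consequences have mostly been drawn under conditions on the covariate distribution $P$, such as a density bounded above and below or a power law for the spectrum. Data that cluster, repeat, or change dimension across scales need not satisfy them.

Yang and Li [1] removed such conditions from the upper bound. They showed that a network stopped after about $\varepsilon_n^{-2}$ steps has risk $O(\varepsilon_n^2)$, as kernel GD does [2]. Their theorem leaves three questions open for a general $P$.

1. What is the true order of the risk, at that step and at the others?
2. Is $\varepsilon_n^2$ the best possible rate, and can any stopping time reach the best rate?
3. How long may training continue before consistency is lost?

We answer all three. Section II gives the setup, and Section III compares the results with earlier work. Section IV describes training, Section V states the theorems, and Section VI and the appendices prove them.

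**Notations.** The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on the parameters $d,u_0,\mu_0,\sigma_0$ below. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, $\|v\|_n^2=\frac1n\sum_i v_i^2$, and $B(x,r)$ for a closed ball. The symbol $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order on matrices or kernels.

## II. Problem Setup

### A. Two-Layer Neural Network

Let $\tilde x=(x,1)$ and $\mathcal X=\{x\in\mathbb R^d:|\tilde x|\le u_0\}$, with $u_0>1$. The covariates $x_1,\dots,x_n$, $n\ge2$, are i.i.d. from an arbitrary probability measure $P$ on $\mathcal X$. The responses are $y_i=f^*(x_i)+\xi_i$. The noises are i.i.d., independent of the covariates, with mean zero and variance $\sigma_0^2>0$. The network is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,(w_r^\top\tilde x)_+ .$$

### B. Kernel and Kernel Regression for Nonparametric Regression

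If $\theta$ is the angle between $\tilde x$ and $\tilde x'$, the NTK is
$$K(x,x')=\tilde x^\top\tilde x'\,\frac{\pi-\theta}{2\pi}.$$
Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(\cdot,x)$. As in [1], we assume $\|f^*\|_K\le\mu_0$.

Define $\Sigma=\int K_x\otimes K_x\,dP$ and $\hat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. Their eigenvalues, in decreasing order, are $\lambda_j$ and $\hat\lambda_j$. The unit eigenvectors of $\Sigma$ are $\phi_j$. The Gram matrix of the sample is $\mathbf K$. Kernel GD is the iteration
$$f^K_0=0,\qquad f^K_{t+1}=f_t^K-\frac\eta n\sum_i\big(f_t^K(x_i)-y_i\big)K_{x_i}.$$

## III. Summary of Main Results

| Work | Conditions on the covariates | Regime | Conclusion |
|---|---|---|---|
| [1], [2] | bounded | $t\asymp\varepsilon_n^{-2}$ | upper bound |
| [12], [13] | polynomial effective dimension | early stopping | upper bounds |
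| [5] | power-law spectrum, regular eigenfunctions | before interpolation | two-sided curve |
| [9], [10] | density bounded above and below | near interpolation | lower bounds |
| This paper | bounded | up to interpolation | two-sided curve |

**The learning curve.** Theorem 1 says that the risk has the order of the error of population GD plus the noise fitted at the training points. The closest two-sided result that we know is that of Li, Gan, Shi and Lin [5]. It has exact leading constants, under the conditions in the table. Barzilai and Shamir [6] give upper bounds for all regularization levels under conditions on the eigenfunctions. For the NTK their bound at interpolation grows polynomially in $n$. The constant-order risk at interpolation predicted in [8] was proved under a sub-Gaussian model for the eigenfunctions in [7].

**Optimality of early stopping.** The critical radius is known to be minimax when the spectrum satisfies a regularity condition [4]. We show that the NTK spectrum satisfies such a condition for every $P$, up to one logarithm that cannot be removed. Theorem 2 gives its exact cost.

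**The onset of overfitting.** Inconsistency of interpolation is proved in [9], [10], [11] under density assumptions. Theorem 3 gives a necessary and sufficient condition on the training time for every $P$.

**Scope.** The risk bounds hold in expectation, at deterministic steps, with constants that depend on $d$. The width is not optimized.

## IV. Training by Gradient Descent

We use the symmetric initialization of [1]. Neurons come in pairs with a common weight drawn from $\mathcal N(0,I_{d+1})$ and opposite signs $a_r=\pm1$. With $f_t=f(W(t),\cdot)$ and $0<\eta\le2/u_0^2$, the update is
$$w_r(t+1)=w_r(t)-\frac{\eta a_r}{n\sqrt m}\sum_i\big(f_t(x_i)-y_i\big)\mathbf 1\{w_r(t)^\top\tilde x_i\ge0\}\,\tilde x_i .$$
We write $\eta_t=\eta t$ and consider steps with $\eta_t\ge1$ throughout.

Call $W(0)$ *good* if the fraction of initial weights in every intersection of two half-spaces is within $\varsigma=C\sqrt{\log m/m}$ of its Gaussian measure. By the Vapnik–Chervonenkis inequality this has probability at least $1-1/m$.

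Let $\hat\lambda_+$ be the least nonzero eigenvalue of $\hat\Sigma$. We assume a good initialization and, for a large enough $C$,
$$\frac m{\log m}\ge Cn\,\bar\tau^6Y^4,\qquad \bar\tau=\min\{\eta_t,1/\hat\lambda_+\},\quad Y=1+\|y\|_n. \tag{1}$$
The right side is computable from the data. It stays bounded as $t\to\infty$, so one finite network serves for all steps. For any measurable choice of width and good initialization satisfying (1), we put
$$\operatorname{Risk}(t)=\mathbb E\|f_t-f^*\|_P^2 .$$

## V. Main Results

### A. Kernel Complexity

The critical radius $\varepsilon_n>0$ solves $\varepsilon_n^4=\frac{\sigma_0^2}n\sum_j\min\{\lambda_j,\varepsilon_n^2\}$. The risk turns out to be governed by a quadratic analogue of this sum. Define
$$\mathcal D_n(\tau)=\mathbb E\sum_j\min\{1,\tau\hat\lambda_j\}^2,\qquad \mathcal D(\tau)=\sum_j\min\{1,\tau\lambda_j\}^2 .$$
The error of population GD is
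$$\mathcal B(t)=\|(I-\eta\Sigma)^tf^*\|_P^2\le\mu_0^2/\eta_t .$$

### B. Main Results

**Theorem 1 (learning curve).** For every $P$, $f^*$, $n$ and $t$ as above,
$$\operatorname{Risk}(t)\asymp\mathcal B(t)+\frac{\sigma_0^2}{n}\,\mathcal D_n(\eta_t).$$
If $\eta_t\le n$, then $\mathcal D_n$ may be replaced by $\mathcal D$.

As $t\to\infty$, the right side tends to $\sigma_0^2$ times the expected fraction of distinct covariates. Interpolation therefore has risk of constant order for every non-atomic $P$.

For Gaussian noise, let $\mathfrak M_n(P)=\inf_{\hat f}\sup_{\|f^*\|_K\le\mu_0}\mathbb E\|\hat f-f^*\|_P^2$. The estimator $\hat f$ may know $P$.

**Theorem 2 (optimality of early stopping).** Let the noise be Gaussian.

(a) For every $P$ and $n$,
$$\varepsilon_n^2\lesssim(\log n)^{1/2}\,\mathfrak M_n(P),\qquad \inf_t\sup_{\|f^*\|_K\le\mu_0}\operatorname{Risk}(t)\lesssim(\log n)^{1/3}\,\mathfrak M_n(P).$$

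(b) There is one discrete $P$ such that, for infinitely many $n$, all of the following hold.

- $\varepsilon_n^2\gtrsim(\log n)^{1/2}\,\mathfrak M_n(P)$.
- Some target has $\operatorname{Risk}(t)\gtrsim(\log n)^{1/2}\,\mathfrak M_n(P)$ whenever $\eta_t\lesssim\varepsilon_n^{-2}$.
- Some target has $\operatorname{Risk}(t)\gtrsim(\log n)^{1/3}\,\mathfrak M_n(P)$ for every $t$.

Thus stopping at time $\varepsilon_n^{-2}$ can be worse than stopping later by an unbounded factor.

**Theorem 3 (consistency).** Fix $P$ and $f^*$, let $X\sim P$, and suppose $\tau_n=\eta t_n\to\infty$. Then $\operatorname{Risk}(t_n)\to0$ if and only if
$$nP\big(B(X,n/\tau_n)\big)\to\infty\quad\text{in probability}.$$
In particular, $\tau_n=o(n^{1+1/d})$ is sufficient for every $P$. It is necessary whenever $P$ has a nonzero absolutely continuous part.

## VI. Roadmap of Proofs

### A. Uniform Convergence to the NTK and More

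The next two statements are proved in Appendix B. The first follows the standard argument of [14].

**Proposition 4.** Under (1), $\|f_t-f_t^K\|_\infty\le c/\sqrt n$. The constant $c$ can be made as small as desired by increasing the constant in (1).

Put $D=d+1$. **From now on we identify $x$ with $\tilde x/|\tilde x|\in\mathbb R^D$ and measure distances there.** This map is smooth and bi-Lipschitz. We have
$$K(x,y)=g(x)g(y)\bar K(x,y),\qquad g(x)=|\tilde x|/\sqrt2\asymp1,\qquad \bar K(x,y)=k(|x-y|),$$
where $k(2\sin\frac\theta2)=(1-\theta/\pi)\cos\theta$. The distances that occur are bounded away from $2$, so we may take $k\in C_c^\infty([0,\infty))$. Note that $k(0)=1$, $k'(0)=-1/\pi$ and $\|gF\|_K=\|F\|_{\bar K}$. Define
$$L(x,y)=e^{-|x-y|/\pi},\qquad M=2L-L\circ L,\qquad U=\bar K-L .$$

**Lemma 5.**

(a) On $\mathcal X$ we have $cL\preceq\bar K\preceq CL$ and $M\succeq0$.

(b) For finite sums, $\|\sum_i\mu_iU(\cdot,x_i)\|_{\bar K}^2\lesssim\sum_{i,l}\mu_i\mu_lM(x_i,x_l)$.

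(c) For smooth $F$, $\|F\|_{\bar K}^2\lesssim\|F\|_{L^2(\mathbb R^D)}\|F\|_{H^{D+1}(\mathbb R^D)}$.

The comparison in (a) is a version of the known equivalence between NTKs and the Laplace kernel [15]. By Schur's product theorem, (a) gives $\bar K\circ\bar K\preceq C\bar K$. By (c), $\|1\|_{\bar K}\lesssim1$. Also, if $F$ is supported in a ball of radius $r\lesssim1$ and $|\partial^\alpha F|\lesssim hr^{-|\alpha|}$ for $|\alpha|\le D+1$, then
$$\|F\|_{\bar K}\lesssim h\,r^{-1/2}. \tag{2}$$
We fix a smooth cutoff $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$.

### B. Basic Definitions

Let $\nu$ be a finite measure on $\mathcal X$, and let $0<\rho\le2\nu(\mathcal X)$. Put $\Sigma_\nu=\int K_x\otimes K_x\,d\nu$, and let $N_\nu(s)$ count its eigenvalues that are at least $s$. The *local scale* is
$$\delta(x)=\min\big\{1,\ \inf\{r:r\,\nu(B(x,r))\ge\rho\}\big\}.$$
For dyadic $r\le2$, let $\mathcal X_r=\{r/2\le\delta<r\}$. Let $G$ be the reproducing kernel of the norm
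$$\|F\|_G^2=\|F\|_{\bar K}^2+\rho^{-1}\int g^2F^2\,d\nu .$$
Equivalently, $g(x)g(y)G(x,y)=\rho\langle K_x,(\Sigma_\nu+\rho)^{-1}K_y\rangle$.

For a ridge $0<\lambda\le n$, let $\mathbf H=\mathbf K(\mathbf K+\lambda I)^{-1}$ and $\mathbf k_x=(K(x,x_i))_i$. With an independent $X\sim P$, define
$$\mathcal T_n=\mathbb E\operatorname{tr}\mathbf H^2,\qquad V_n=\mathbb E\,|(\mathbf K+\lambda I)^{-1}\mathbf k_X|^2 .$$
For unit noise, $\mathcal T_n/n$ is the variance of ridge regression at the training points, and $V_n$ is its variance at a test point.

### C. Detailed Roadmap and Key Results

**Lemma 6 (local scale).**

(a) $G(x,x)\asymp\delta(x)$.

(b) There is $c_0>0$ such that $G(x,y)\ge G(y,y)/2$ whenever $|x-y|\le c_0\delta(y)$.

(c) $N_\nu(c\rho)\ge1$. For $r\le1$, an $r$-separated set of points $x$ with $r\nu(B(x,r))\ge\rho$ has at most $CN_\nu(c\rho)$ elements. Consequently, each $\mathcal X_r$ splits into at most $C_\epsilon N_\nu(c\rho)$ sets of diameter at most $\epsilon r$.

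**Theorem 7 (variance).** For every $P$ and $0<\lambda\le n$, we have $V_n\asymp\mathcal T_n/n$.

**Theorem 8 (spectrum).** For every $P$ and $0<\rho\le1$,
$$\sum_j\min\{\lambda_j,\rho\}\lesssim\rho\,N_P(c\rho)\log(2/\rho). \tag{3}$$
Moreover, $\mathcal D_n(\tau)\asymp\mathcal D(\tau)\gtrsim1$ for $1\le\tau\le n$.

**Lemma 9 (bias).** Let $\hat e_t=(I-\eta\hat\Sigma)^tf^*$ and $e_t=(I-\eta\Sigma)^tf^*$. Then $\mathbb E\|\hat e_t-e_t\|_P^2\lesssim\mathcal D_n(\eta_t)/n$.

**Proof strategy.** Theorem 7 is the main step. It is false for general kernels, and for small $\lambda$ the regularized empirical covariance does not concentrate. We use exchangeability, as in [19], to reduce the theorem to statements about arbitrary finite point sets.

The upper bound rests on an exact weighted identity, (9) below. The choice of a weight comparable to the distance from one point was suggested by the work of Mayboroda and Maz'ya on the biharmonic equation [16]. The lower bound uses a partition modeled on linear-size approximate Voronoi diagrams [17]. The scale $\delta$ follows the adaptive partitions of Birman and Solomyak [18], and Lemma 6(a) is a form of local nondeterminism [20].

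### D. Proofs for the Main Results

**Proof of Theorem 1.** Take $\lambda=n/\eta_t$. The contribution of the noise to $f_t^K(x)$ is $\mathbf k_x^\top\psi(\mathbf K)\xi$, where $\psi(s)=(1-(1-\eta s/n)^t)/s$. On the spectrum of $\mathbf K$ we have $\eta s/n\le1$, so
$$(s+\lambda)^{-1}\le\psi(s)\le2(s+\lambda)^{-1}.$$
Also $\mathcal T_n\asymp\mathcal D_n(\eta_t)$. Theorem 7 gives
$$\mathbb E\|f_t^K-f^*\|_P^2\asymp\mathbb E\|\hat e_t\|_P^2+\sigma_0^2\mathcal D_n(\eta_t)/n .$$
By Lemma 9 we may replace $\mathbb E\|\hat e_t\|_P^2$ by $\|e_t\|_P^2=\mathcal B(t)$. The result is at least $c/n$, so Proposition 4 transfers both bounds to the network. The last claim is in Theorem 8. ∎

**Proof of Theorem 2(a).** Consider the targets $\alpha\sum_{i\le j}\pm\phi_i/\sqrt{\lambda_i}$ with $\alpha^2=\min\{\mu_0^2\lambda_j/j,\ \sigma_0^2/(4n)\}$. Their norms are at most $\mu_0$. Changing one sign gives Kullback–Leibler divergence $2n\alpha^2/\sigma_0^2\le1/2$. Assouad's lemma [21] bounds the minimax risk below by $cj\alpha^2$. Hence
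$$\mathfrak M_n(P)\gtrsim r_n:=\max_j\min\{\lambda_j,j/n\}\gtrsim1/n .$$

By the definition of $r_n$, we have $N_P(2r_n)\le nr_n$. Take $\rho=Cr_n\ge1/n$ with $C$ large. If $\rho(\log n)^{1/3}>1/4$, both claims hold because $\varepsilon_n^2$ and the risk are bounded. Otherwise (3) gives $\sum_j\min\{\lambda_j,\rho\}\lesssim n\rho^2\log n$. At most $n\rho$ eigenvalues exceed $\rho$, so
$$\varepsilon_n^4\lesssim\varepsilon_n^2\rho+\rho^2\log n,\qquad \mathcal D(\tau)/n\lesssim\rho+\tau^2\rho^3\log n .$$
The first inequality gives $\varepsilon_n^2\lesssim\rho\sqrt{\log n}$. For the second claim, apply Theorem 1 at a step with $\eta_t\asymp\rho^{-1}(\log n)^{-1/3}$ and $\eta_t\le n$. ∎

**Proof of Theorem 2(b).** We support $P$ on a segment in $\mathcal X$, parametrized by $[0,1]$. The space of $L$ is $H^{(D+1)/2}(\mathbb R^D)$, whose trace on a smooth arc is $H^1$. By Lemma 5(a), the $\lambda_j$ are therefore comparable to the eigenvalues of the form $\int f^2dP$ on $H^1[0,1]$.

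For a large integer $J$, put $n=2^{8J}$, $q=2^J$ and $b=q/n$. Let $r_j=2^{-j}/q$ for $1\le j\le J$, and let $r_0=r_J$. *Stage $J$* has atoms
$$x_{a,0}=a/q,\qquad x_{a,j}=a/q+r_j\qquad(0\le a<q,\ 1\le j\le J).$$
The atom $x_{a,j}$ receives mass $b_j/r_j$, where
$$b_0=b_1=bJ^{1/2},\qquad b_2=bJ^{1/3},\qquad b_j=b\quad(j\ge3).$$
The stage has total mass at most $3\sqrt J\,2^{-4J}$.

Superpose stages $J_1<J_2<\cdots$ of total mass below one, and put the remaining mass at $0$. Choose the sequence so sparse that, for each stage, the earlier stages have at most $q/2$ atoms and the later stages have mass at most $b$.

Fix a stage. The unit tent functions of radius $r_j/4$ at its atoms have disjoint supports and squared $H^1$ norms $O(1/r_j)$. The min–max principle gives
$$N_P(cb_j)\ge(j+1)q\qquad(0\le j\le J).$$

If $f(a/q)=0$, then $\sum_{j\ge1}f(x_{a,j})^2/r_j\lesssim\int_{a/q}^{(a+1)/q}|f'|^2$. To see this, split $\int f'$ over dyadic intervals and apply the Cauchy–Schwarz and Young inequalities. Now let $j\in\{1,2,3\}$, and let $f$ vanish at the earlier atoms and at all $x_{a,i}$ with $i<j$. Then $\int f^2dP\lesssim b_j\|f\|_{H^1}^2$, so
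$$N_P(Cb_j)\le(j+\tfrac12)q\qquad(j=1,2,3).$$

It follows that $\Sigma$ has an eigenvalue of order $b_1$ and one of order $b_2$. It has at least $qJ$ eigenvalues above $cb$, while $\lambda_{4q}\lesssim b$.

Estimate the first $4q$ coefficients of $f^*$ in the orthonormal system $\phi_j/\sqrt{\lambda_j}$ by sample means. This gives
$$\mathfrak M_n(P)\lesssim\lambda_{4q}+q/n\lesssim b .$$

Next, $\varepsilon_n^4\ge\sigma_0^2\,bJ\min\{cb,\varepsilon_n^2\}$, so $\varepsilon_n^2\gtrsim b_1$. For $i=1,2$, take $f^*=\mu_0\phi_j$ with $\lambda_j\asymp b_i$. Then
$$\mathcal B(t)=\mu_0^2\lambda_j(1-\eta\lambda_j)^{2t}\gtrsim b_i\quad\text{when }\eta_t\lesssim1/b_i .$$
When $\eta_t\ge1/b_2$, Theorem 8 gives
$$\mathcal D_n(\eta_t)/n\gtrsim\mathcal D(1/b_2)/n\gtrsim qJ\cdot J^{-2/3}/n=b_2 .$$
Since $J\asymp\log n$, Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Put $\lambda=n/\tau_n$. By Theorem 1, consistency is equivalent to $\mathcal T_n/n\to0$. Since $0\preceq\mathbf H\preceq I$, this is equivalent to $\mathbb E\,\mathbf H_{nn}\to0$.

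Define $G$ and $\delta$ from the counting measure of $x_1,\dots,x_{n-1}$, with $\rho=\lambda$. By the Sherman–Morrison formula and Lemma 6(a),
$$\mathbf H_{nn}=h(x_n),\qquad h(y):=\frac{G(y,y)}{G(y,y)+\lambda/g(y)^2}\asymp\min\{1,\delta(y)/\lambda\}. \tag{4}$$
So consistency means that $\delta(X)/\lambda\to0$ in probability. The event $\delta(X)\le\epsilon\lambda$ occurs exactly when $\epsilon\lambda\ge1$ or $B(X,\epsilon\lambda)$ contains at least $1/\epsilon$ sample points.

For all $r>0$ and $\epsilon\le1$,
$$\int\frac{P(B(x,r))}{P(B(x,\epsilon r))}\,dP(x)=\int\!\!\int_{B(y,r)}\frac{dP(x)}{P(B(x,\epsilon r))}\,dP(y)\lesssim\epsilon^{-d}. \tag{5}$$
Indeed, a set of diameter $\epsilon r$ contributes at most one to the inner integral. By (5), the property that $nP(B(X,r_n))\to\infty$ in probability is unchanged when $r_n$ is multiplied by a constant. It also holds automatically when $r_n\ge1$. Given $X$, the number of sample points in a ball is binomial, so the criterion follows. Its invariance under constant factors lets us return to the original metric.

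By (5), $\mathbb E[1/P(B(X,\lambda))]\lesssim1+\lambda^{-d}$, so $n\lambda^d\to\infty$ is sufficient. If $P$ has an absolutely continuous part, then $P(B(x,r))/r^d$ has a finite limit as $r\to0$ on a set of positive $P$-measure. In that case $n\lambda^d\to\infty$ is necessary. ∎

### E. Proofs for Results in Section VI-C

**Proof of Lemma 6.** Every $F$ satisfies $|F(x)-F(y)|\lesssim|x-y|^{1/2}\|F\|_{\bar K}$. If $r\nu(B(x,r))\ge\rho$, averaging over $y\in B(x,r)$ gives $|F(x)|\lesssim\sqrt r\,\|F\|_G$. Also $G(x,x)\le1$. Hence $G(x,x)\lesssim\delta(x)$.

Conversely, $F=\chi(4(\cdot-x)/\delta(x))$ has $F(x)=1$. By (2) and the definition of $\delta$, it has $\|F\|_G^2\lesssim1/\delta(x)$. This proves (a). Applying the Hölder bound to $G(\cdot,y)$ proves (b).

For (c), the test function $g$ shows that $N_\nu(c\rho)\ge1$. From an $r$-separated set, select a $5r$-separated subset $\{p_a\}$ containing a fixed proportion of it. For $F=\sum_a\alpha_a\chi((\cdot-p_a)/r)$, Lemma 5(c) gives $\|gF\|_K^2\lesssim|\alpha|^2/r$. Meanwhile $\int g^2F^2d\nu\gtrsim\rho|\alpha|^2/r$. The min–max principle gives the count. For $r\le1$, the last assertion follows by taking a maximal $r$-separated subset of $\mathcal X_r$. For $r=2$ it follows from boundedness. ∎

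**Proof of Theorem 8.** Take $\nu=P$ and $N=N_P(c\rho)$. A subset of $\mathcal X_r$ of diameter at most $r/4$ has mass at most $4\rho/r$. So Lemma 6(c) gives $P(\mathcal X_r)\lesssim N\rho/r$. Since $\delta\ge\rho$, summing over dyadic $r$ yields
$$\int\delta\,dP\lesssim\rho N\log(2/\rho),\qquad\int\delta^2\,dP\lesssim\rho N .$$
Inequality (3) follows, because $\sum_j\rho\lambda_j/(\lambda_j+\rho)=\int g(x)^2G(x,x)\,dP$.

Now let $\rho=1/\tau\ge1/n$, and let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,\rho)$. Then $\|\Pi K_x\|^2\lesssim\delta(x)$. By interlacing,
$$\mathcal D_n(\tau)\le N_P(\rho)+\tau^2\,\mathbb E\|\Pi\hat\Sigma\Pi\|_{\rm HS}^2\le\mathcal D(\tau)+\frac{C\tau^2}n\int\delta^2dP\lesssim\mathcal D(\tau).$$

For the converse, put $E=\hat\Sigma-\Sigma$. Independence gives
$$\mathbb E\|E\phi_j\|_K^2\le u_0^2\lambda_j/n . \tag{6}$$
Let $\Phi=\Sigma(\Sigma+\rho)^{-1}$, and define $\hat\Phi$ from $\hat\Sigma$ in the same way. The resolvent identity reads
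$$\Phi=\hat\Phi-(\Sigma+\rho)^{-1}E+(\Sigma+\rho)^{-1}E\hat\Phi .$$
Multiply by $\Phi$, then take the trace and the expectation. The middle term vanishes. By (6),
$$\mathbb E\|\Phi(\Sigma+\rho)^{-1}E\|_{\rm HS}^2\lesssim\|\Phi\|_{\rm HS}^2/(n\rho).$$
The Cauchy–Schwarz inequality now gives $\|\Phi\|_{\rm HS}^2\lesssim\mathbb E\|\hat\Phi\|_{\rm HS}^2$, that is, $\mathcal D\lesssim\mathcal D_n$. Finally, $\mathcal D(\tau)\gtrsim N\ge1$. ∎

**Proof of Lemma 9.** We have $\|\hat e_s\|_K\le\mu_0$ and
$$\hat e_t-e_t=-\eta\sum_{s<t}(I-\eta\Sigma)^{t-1-s}E\hat e_s .$$
Thus $|\langle\hat e_t-e_t,\phi_j\rangle|\le\mu_0\min\{\eta_t,1/\lambda_j\}\|E\phi_j\|_K$. By (6), $\mathbb E\|\hat e_t-e_t\|_P^2\lesssim\mathcal D(\eta_t)/n$. With Theorem 8, this settles the case $\eta_t\le n$.

If $\eta_t>n$, then $\|e_t\|_P^2\le\mu_0^2/n$. With $\rho=1/n$, write
$$\hat e_t=(\Sigma+\rho)^{-1}(\hat\Sigma+\rho)\hat e_t-(\Sigma+\rho)^{-1}E\hat e_t .$$
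Since $\|(\hat\Sigma+\rho)\hat e_t\|_K\le2\rho\mu_0$, the first term has $L^2(P)$ norm $O(\sqrt\rho)$. By (6), the second has expected squared norm $O(\mathcal D(n)/n)$. Finally, $1\lesssim\mathcal D(n)\lesssim\mathcal D_n(\eta_t)$. ∎

The proof of Theorem 7 needs two deterministic lemmas, proved in Appendix B.

**Lemma 10 (influence of one point).** Let $\mathbf L,\mathbf M$ be the Gram matrices of $L,M$ on any finite list of points in $\mathcal X$. Put $\Lambda=\operatorname{diag}(\lambda/g(x_i)^2)$ and $v_i=1/[(\mathbf L+\Lambda)^{-1}]_{ii}$. Then column $j$ of $(\mathbf L+\Lambda)^{-1}$, denoted by $\mu$, satisfies
$$\sum_{i\ne j}v_i^2\mu_i^2+\mu^\top\mathbf M\mu\lesssim|\mathbf L\mu|^2 .$$

**Lemma 11 (cells).** Let $S$ be any list of $n-1$ points. Define $G,\delta$ from its counting measure $\nu$ with $\rho=\lambda$, and let $h$ be as in (4). Put
$$\ell(x,y)=\frac{G(x,y)}{G(y,y)+\lambda/g(y)^2}.$$
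There is a partition of $\mathcal X$ into finitely many cells $A$, with weights $\theta_A$, such that $\sum_A\theta_A^2\lesssim N_\nu(c\lambda)$ and
$$h(x)\lesssim\theta_A,\qquad\ell(x,y)^2+\ell(y,x)^2\gtrsim\theta_A^2\qquad\text{for all }x,y\in A .$$

**Proof of Theorem 7.** Keep $\lambda$ fixed as the sample size varies. Interlacing gives $\mathcal T_{n-1}\le\mathcal T_n\le\mathcal T_{n+1}\le\mathcal T_n+1$, and Lemma 6(c) gives $\mathcal T_n\gtrsim1$.

Take $n+1$ sample points. Let $\ell_{ij}$ be the weight of response $j$ in the ridge prediction at $x_i$ from the other $n$ points. Block inversion and exchangeability give
$$\ell_{ij}=-\frac{[(\mathbf K+\lambda I)^{-1}]_{ij}}{[(\mathbf K+\lambda I)^{-1}]_{ii}}=\frac{\mathbf H_{ij}}{1-\mathbf H_{ii}},\qquad (n+1)V_n=\mathbb E\sum_{i\ne j}\ell_{ij}^2 . \tag{7}$$

*Upper bound.* We show that $\sum_{i\ne j}\ell_{ij}^2\lesssim\operatorname{tr}\mathbf H^2$ for every configuration. If $\lambda>1$, this follows from $1-\mathbf H_{ii}\ge\lambda/(\mathbf K_{ii}+\lambda)\gtrsim1$.

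Let $\lambda\le1$. Put $Q=(\bar{\mathbf K}+\Lambda)^{-1}$ and $\bar v_i=1/Q_{ii}$, so that $|\ell_{ij}|\asymp\bar v_i|Q_{ij}|$. By Lemma 5(a), $\bar v_i\lesssim v_i$. Lemma 12 in Appendix A gives, for every vector $\zeta$,
$$\sum_i\bar v_i^2\zeta_i^2\le\zeta^\top(\bar{\mathbf K}\circ\bar{\mathbf K}+2\Lambda+\Lambda^2)\zeta\lesssim\zeta^\top Q^{-1}\zeta . \tag{8}$$

Take $\mu$ as in Lemma 10. Let $F=\sum_i\mu_iU(\cdot,x_i)$, with vector of sample values $\mathbf F$. Column $j$ of $Q$ equals $\mu-Q\mathbf F$. By (8) and Lemma 5(b),
$$\sum_i\bar v_i^2(Q\mathbf F)_i^2\lesssim\mathbf F^\top Q\mathbf F\le\|F\|_{\bar K}^2\lesssim\mu^\top\mathbf M\mu .$$
Apply Lemma 10 and sum over $j$. This bounds $\sum_{i\neq j}\ell_{ij}^2$ by $C\|\mathbf L(\mathbf L+\Lambda)^{-1}\|_F^2$.

Conjugation by $\operatorname{diag}(g(x_i))$ turns the last matrix into $\tilde{\mathbf L}(\tilde{\mathbf L}+\lambda I)^{-1}$, where $\tilde{\mathbf L}_{il}=g(x_i)\mathbf L_{il}g(x_l)$. Since $\tilde{\mathbf L}\preceq C\mathbf K$, comparison of eigenvalues bounds its squared norm by $C\operatorname{tr}\mathbf H^2$.

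*Lower bound.* Let $S=(x_1,\dots,x_{n-1})$. The weight of $x_n$ in the prediction at $X$ from $n$ points is $\ell(X,x_n)g(X)/g(x_n)$. Hence $V_n\asymp n\,\mathbb E\iint\ell^2\,dP\,dP$. For each $S$, Lemma 11 and the Cauchy–Schwarz inequality give
$$\int h^2dP\lesssim\sum_A\theta_A^2P(A)\lesssim\Big(N_\nu(c\lambda)\sum_A\theta_A^2P(A)^2\Big)^{1/2}\lesssim\Big(N_\nu(c\lambda)\iint\ell^2\,dP\,dP\Big)^{1/2}.$$
Since $\mathbb EN_\nu(c\lambda)\lesssim\mathcal T_{n-1}$, we obtain $\mathbb E\int h^2dP\lesssim(\mathcal T_{n+1}V_n/n)^{1/2}$.

Adding a sample point does not increase the existing diagonal entries of $\mathbf H$. By (7), $|\mathbf H_{ij}|\le|\ell_{ij}|$. Splitting $\operatorname{tr}\mathbf H^2$ into its diagonal and off-diagonal parts gives
$$\mathcal T_{n+1}\lesssim(\mathcal T_{n+1}\,nV_n)^{1/2}+nV_n .$$
Therefore $\mathcal T_{n+1}\lesssim nV_n$. ∎

## VII. Conclusion

For a wide two-layer ReLU network and any bounded covariate distribution, the noise fitted at the training points and the variance at a test point have the same order throughout training. This determines the learning curve and the time at which consistency is lost. It also shows that, in the worst case, early stopping misses the minimax risk by exactly the order $(\log n)^{1/3}$.

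## Appendix A. Mathematical Tools

The following inequality is elementary and may well be known. We include a proof.

**Lemma 12.** If $\mathbf A\succ0$ and $v_i=1/(\mathbf A^{-1})_{ii}$, then $\mathbf A\circ\mathbf A\succeq\operatorname{diag}(v_i^2)$.

*Proof.* Write $\mathbf A$ as the Gram matrix of a basis $b_i$. Then $v_i$ is the squared distance from $b_i$ to the span of the other vectors. For a vector $\zeta$, put $T=\sum_i\zeta_ib_ib_i^\top$, so that $\|T\|_F^2=\zeta^\top(\mathbf A\circ\mathbf A)\zeta$. Order the indices so that $|\zeta_i|v_i$ decreases.

Let $\Pi$ project onto the orthogonal complement of $\{b_i:i>r\}$. The compression of $T$ to this $r$-dimensional space has determinant
$$\zeta_1\cdots\zeta_r\,\det\operatorname{Gram}(\Pi b_1,\dots,\Pi b_r).$$
By Gram–Schmidt, the Gram determinant is at least $v_1\cdots v_r$. So the singular values of $T$ satisfy $\prod_{i\le r}s_i\ge\prod_{i\le r}|\zeta_i|v_i$ for every $r$. Weak log-majorization implies weak majorization of the squares [22, Ch. II]. Hence $\sum_i s_i^2\ge\sum_i\zeta_i^2v_i^2$. ∎

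## Appendix B. Detailed Proofs

### A. Proof of Lemma 10

**Step 1: the identity.** Let $a$ and $p$ be column $j$ of $\mathbf L$ and of $\mathbf M$, respectively. Put
$$\mathbf B=\mathbf L-aa^\top,\qquad\omega_i=\frac{1-a_i}{1+a_i},\qquad s_i=1+\omega_i .$$
Both $\mathbf B$ and $\mathbf M-pp^\top$ are positive semidefinite, because $\mathbf L_{jj}=\mathbf M_{jj}=1$. Direct calculation gives
$$s_ia_i=1-\omega_i,\qquad s_ip_i=a_i(1+3\omega_i),\qquad \mathbf B_{il}^2+\mathbf M_{il}=2\mathbf L_{il}(1-a_ia_l)+a_i^2a_l^2 .$$
These relations imply
$$s_is_l\big(\mathbf B_{il}^2+\mathbf M_{il}-p_ip_l\big)+2a_ia_l(1+2\omega_i)(1+2\omega_l)=4(\omega_i+\omega_l)\mathbf L_{il}+2a_ia_l .$$

Let $u=\mathbf L\mu$ and $\zeta=s\circ\mu$. We have $\omega_j=0$, $a^\top\mu=u_j$, and $u_i=-\Lambda_i\mu_i$ for $i\ne j$. Summing the last display against $\mu_i\mu_l$ gives
$$\zeta^\top(\mathbf B\circ\mathbf B)\zeta+\zeta^\top(\mathbf M-pp^\top)\zeta+2\Big(u_j+2\sum_i\mu_ia_i\omega_i\Big)^2+8\sum_i\Lambda_i\omega_i\mu_i^2=2u_j^2 . \tag{9}$$
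All four terms on the left are nonnegative.

**Step 2: the sum of squares.** Row and column $j$ of $\mathbf B$ vanish. On the other indices, put $v_i'=1/[(\mathbf B+\Lambda)^{-1}]_{ii}\ge\Lambda_i$. Apply Lemma 12 to $\mathbf B+\Lambda$ and $\zeta$. Since $s_i^2\mathbf B_{ii}=4\omega_i$ and $s_i\ge1$, identity (9) yields
$$\sum_{i\ne j}\mu_i^2\big(v_i'^2-\Lambda_i^2\big)\le2u_j^2 . \tag{10}$$
Therefore $\sum_{i\ne j}\mu_i^2v_i'^2\le2|u|^2$. The derivation of (10) is valid for any $\Lambda_j\ge0$ and any $\Lambda_i>0$, $i\ne j$.

It remains to show $v_i\lesssim v_i'$. Let $Z\sim\mathcal N(0,\mathbf L)$, and let $O_l$ be $Z_l$ plus independent Gaussian noise of variance $\Lambda_l$. Then $v_i$ is the variance of $O_i$ given the other $O_l$. The number $v_i'$ is the same variance with $O_j$ replaced by $Z_j$.

Let $\beta$ be the coefficient of $Z_j$ in the latter predictor. Substituting $O_j$ for $Z_j$ in it gives $v_i\le v_i'+\beta^2\Lambda_j$. When $\Lambda_j=0$, we have $u_j=1$ and $\beta=-\mu_iv_i'$. So (10) gives
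$$\beta^2(1-\Lambda_i^2/v_i'^2)\le2 .$$
Neither $\beta$ nor $v_i'-\Lambda_i$ depends on $\Lambda_i$. If $v_i'>\Lambda_i$, letting $\Lambda_i\to0$ shows that $\beta^2\le2$. If $v_i'=\Lambda_i$, then $Z_i$ is predicted exactly, which forces $Z_i=\beta Z_j$ and $\beta^2=1$. In both cases $v_i\le v_i'+2\Lambda_j\lesssim v_i'$.

**Step 3: the form $\mathbf M$.** By (9), $|\sum_i\mu_ia_i\omega_i|\le|u_j|$. Hence $|p^\top\zeta|\le4|u_j|$, and (9) gives $\zeta^\top\mathbf M\zeta\le18u_j^2$.

Write $\mu=\zeta-\zeta'$, where $\zeta'=\omega\circ\mu=\frac12(\mathbf 1-a)\circ\zeta$. By Lemma 5, $\mathbf 1\mathbf 1^\top\preceq C\mathbf L$. Applying this to the vectors $x-(a^\top x)\mathbf e_j$ gives $(\mathbf 1-a)(\mathbf 1-a)^\top\preceq C\mathbf B$. Also $\mathbf M\preceq2\mathbf B+2aa^\top$. By Schur's product theorem and (9),
$$\zeta'^\top\mathbf M\zeta'\lesssim\zeta^\top(\mathbf B\circ\mathbf B)\zeta+(a^\top\zeta')^2\lesssim u_j^2 .$$
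Thus $\mu^\top\mathbf M\mu\lesssim u_j^2\le|u|^2$. ∎

### B. Proof of Lemma 11

Put $N=N_\nu(c\lambda)$. Let $\Gamma\ge16$ be a large constant, fixed in Step 4. Call a cell *small* if its diameter is at most $c_0$ times the infimum of $\delta$ on it. On a small cell, Lemma 6(b) gives $\ell(x,y)\ge h(y)/2$.

**Step 1: points with $\delta\le\Gamma\lambda$ or $\delta\ge1/\Gamma$.** These lie in the sets $\mathcal X_r$ with $r\le2\Gamma\lambda$ or $r>1/\Gamma$. By Lemma 6(c), each such set splits into $O(N)$ small cells. Give them weight $\min\{1,r/\lambda\}$, which is comparable to $h$ by (4). The squared weights sum to $O(N)$.

The remaining points have $\Gamma\lambda<\delta(x)<1/\Gamma$. For them, $\delta(x)=\operatorname{dist}(x,S)$ and $h(x)\asymp1$. We cover them by $O(N)$ cells of weight one.

Let $S'$ be a maximal $\lambda$-separated subset of $S$. Lemma 6(c) gives $|S'|\lesssim N$. For a remaining point $x$, let $p$ be a nearest point of $S'$, and put $\Delta=|x-p|\in[\delta(x),2\delta(x)]$.

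**Step 2: some $q\in S'$ has $\Delta/\Gamma<|p-q|<\Gamma\Delta$.** Order $S'$ by repeatedly choosing a point $p_a$ farthest from those already chosen. Let $r_a$ be that distance, with $r_1=\infty$, and put $s=|p-q|$.

Every point of $S'$ is within $s/3$ of a point $p_a$ with $r_a>s/3$. Choose such points for $p$ and for $q$; they are distinct. The later of the two satisfies
$$s/3<r_a\le5s/3,\qquad|p_a-p|\le4s/3 .$$
Hence $|x-p_a|\le(3\Gamma+4)r_a$ and $\delta(x)\ge r_a/(4\Gamma)$. For each $a$, the points with these two properties split into $O(1)$ small cells. This uses $O(N)$ cells in total.

**Step 3: no such $q$ exists.** Associate with $x$ the cluster $\mathcal C=S'\cap B(p,\Delta/\Gamma)$. It satisfies $\operatorname{diam}\mathcal C<\operatorname{dist}(\mathcal C,S'\setminus\mathcal C)$. Two sets with this property are nested or disjoint, so there are at most $2|S'|$ clusters.

For each cluster, fix $o\in\mathcal C$ as the origin and put
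$$r=\operatorname{diam}\mathcal C+\lambda,\qquad R=\min\{1,\operatorname{dist}(\mathcal C,S'\setminus\mathcal C)-\lambda\}.$$
Every point of $S$ has norm at most $r$ or at least $R$. For each associated $x$ we have $r\le3\Delta/\Gamma$, $R\ge\Gamma\Delta/2$ and $\Delta\le|x|\le2\Delta$. Thus
$$\Gamma r/3\le|x|\le4R/\Gamma . \tag{11}$$

Divide the shell (11) into four shells, each with ratio of radii at most $(R/r)^{1/4}$. Divide each of these into $O(1)$ cones of angular diameter at most $\pi/3$. The associated points in one piece form a cell.

It suffices to prove $G(x,y)\gtrsim|x|$ for $x,y$ in one cell with $|x|\le|y|$. Indeed, $G(x,x)+\lambda\lesssim|x|$, so this gives $\ell(y,x)\gtrsim1$.

**Step 4: the covariance in a cone.** Let $Z$ be a centered Gaussian process with covariance $\bar K$, observed on $S$ with noise variances $\lambda/g^2$. Its conditional covariance is $G$. Let $\Pi$ be the conditional expectation given the observations, and let $W_x$ be $Z(x)$ minus an observation at $o$. Then
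$$G(x,y)=\operatorname{Cov}(W_x,W_y)-\operatorname{Cov}(\Pi W_x,\Pi W_y).$$

We have $|x-y|\le|y|\le4/\Gamma$, and $k'(0)<0$. For large $\Gamma$ it follows that
$$\operatorname{Cov}(W_x,W_y)\ge k(|x-y|)-k(|y|)+1-k(|x|)\ge|x|/(2\pi).$$

Put $b(q)=k(|q-x|)-k(|q|)$. If $F$ agrees with $b$ on $S$, the standard deviation of $\Pi W_x$ is at most $\|F\|_{\bar K}+C\sqrt\lambda$. We take
$$F(q)=b(0)\chi(2q/R)+\big(b(q)-b(0)\big)\chi(q/r)+b(q)\big(1-\chi(2q/R)\big).$$
The three terms are bounded using (2).

- The first has norm $O(|x|/\sqrt R)$.
- The second has $\alpha$-th derivatives $O(|q|^{1-|\alpha|})$. Its smooth dyadic piece at radius $s\lesssim r$ has norm $O(\sqrt s)$. These sum to $O(\sqrt r)$.
- The third has bounded support, contained in $\{|q|\ge R/2\}$, and $\alpha$-th derivatives $O(|x||q|^{-|\alpha|})$. Its piece at radius $s\gtrsim R$ has norm $O(|x|/\sqrt s)$. These sum to $O(|x|/\sqrt R)$.

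The same bounds hold for $y$, and none of the constants depends on $\Gamma$. By (11) and $|y|/|x|\le(R/r)^{1/4}$,
$$|\operatorname{Cov}(\Pi W_x,\Pi W_y)|\lesssim\Big(\sqrt r+\frac{|x|}{\sqrt R}\Big)\Big(\sqrt r+\frac{|y|}{\sqrt R}\Big)\lesssim|x|\Big(\frac1\Gamma+\Big(\frac rR\Big)^{1/4}\Big)\lesssim\frac{|x|}{\sqrt\Gamma}.$$
For large $\Gamma$, we conclude that $G(x,y)\ge|x|/(4\pi)$. ∎

### C. Proof of Lemma 5

In $\mathbb R^D$, the Fourier transform of $e^{-\gamma|z|}$ is $c_D\gamma(\gamma^2+|\omega|^2)^{-(D+1)/2}$. Hence
$$\hat L\asymp(1+|\omega|)^{-D-1},\qquad\hat M\asymp(1+|\omega|)^{-D-3}.$$
In particular $M\succeq0$, and the space of $L$ is $H^{(D+1)/2}(\mathbb R^D)$.

The radial profile of $U$ and its first derivative vanish at $0$. So $U$ is a Schwartz function plus a compactly supported function whose $\alpha$-th derivatives are $O(|z|^{3-|\alpha|})$. The dyadic piece of the latter at radius $s$ has transform $O(s^{D+3}(1+s|\omega|)^{-D-4})$. Summing gives $|\hat U|\lesssim(1+|\omega|)^{-D-3}$. Thus $\bar K\preceq CL$ and $\hat U^2/\hat L\lesssim\hat M$.

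For the reverse comparison we use the original coordinates. By Schur's product theorem,
$$K(x,x')\succeq\Pr(w^\top\tilde x\ge0,\ w^\top\tilde x'\ge0),\qquad w\sim\mathcal N(0,I_{d+1}).$$
The event $w^\top\tilde x\ge0$ has the form $\vartheta^\top x\ge b$. Here $\vartheta$ is uniform on the sphere, and $b$ is independent of it with a positive continuous density.

For a measure $\alpha=\sum_i\alpha_i\delta_{x_i}$, put $\Psi_\vartheta(b)=\sum_i\alpha_i\mathbf 1\{\vartheta^\top x_i\ge b\}$. Then
$$\alpha^\top\mathbf K\alpha\gtrsim\mathbb E_\vartheta\int_{-2u_0}^{2u_0}\Psi_\vartheta^2\,db .$$
On $[-2u_0,-u_0]$ the function $\Psi_\vartheta$ equals $\sum_i\alpha_i$. For $\psi\in H^1(\mathbb R)$,
$$\sum_i\alpha_i\psi(\vartheta^\top x_i)=\psi(-2u_0)\sum_i\alpha_i+\int_{-2u_0}^{2u_0}\Psi_\vartheta\,\psi' .$$
So the integral of $\Psi_\vartheta^2$ dominates the squared $H^{-1}$ norm of the projection of $\alpha$ in direction $\vartheta$. In polar coordinates this gives
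$$\alpha^\top\mathbf K\alpha\gtrsim\int\frac{|\hat\alpha(\omega)|^2}{|\omega|^{d-1}(1+|\omega|^2)}\,d\omega\gtrsim\|\alpha\|^2_{H^{-(d+1)/2}(\mathbb R^d)} .$$

By duality, $H^{(d+1)/2}(\mathbb R^d)$ restricts boundedly into $\mathcal H_K$. The trace theorem maps $H^{(D+1)/2}(\mathbb R^D)$ boundedly into $H^{(d+1)/2}$ of the sphere. The map $x\mapsto\tilde x/|\tilde x|$ is a smooth chart and $g$ is smooth. Hence $\|F\|_{\bar K}\lesssim\|F\|_L$, that is, $\bar K\succeq cL$. This proves (a).

Part (b) now follows from $\hat U^2/\hat L\lesssim\hat M$. Part (c) follows from $\|F\|_{H^{(D+1)/2}}^2\le\|F\|_{L^2}\|F\|_{H^{D+1}}$. ∎

### D. Proof of Proposition 4

Put $R=2u_0\bar\tau Y/\sqrt m$ and $\epsilon=u_0^2(2R+3\varsigma)$. Condition (1) gives $\epsilon\le1/(2\bar\tau)$.

Averaging the responses at repeated covariates changes neither iteration and does not increase $\|y\|_n$. After this averaging, the residuals $u_s=(f_s(x_i)-y_i)_i$ lie in the range of $\mathbf K$, since $K$ is strictly positive definite by Lemma 5(a).

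We prove by induction on $s_0<t$ that
$$\eta\sum_{s\le s_0}\|u_s\|_n\le2\bar\tau Y . \tag{12}$$
It holds for $s_0=0$ because $\eta\le\bar\tau$. If it holds for $s_0$, every neuron stays within distance $R$ of its initial value up to step $s_0+1$. For $s\le s_0$,
$$f_{s+1}(x)-f_s(x)=-\frac\eta n\sum_iK_s(x,x_i)\,u_{s,i},\qquad K_s(x,x_i)=\frac{\tilde x^\top\tilde x_i}m\sum_r\gamma_r(x)\mathbf 1\{w_r(s)^\top\tilde x_i\ge0\}.$$
Here $\gamma_r(x)\in[0,1]$ is a difference quotient of the ReLU. Both factors in the last sum equal their initial indicators, unless $|w_r(0)^\top\tilde x|\le R|\tilde x|$ or the same holds at $x_i$. Each of these slabs has Gaussian measure at most $R$. Good initialization therefore gives $|K_s-K|\le\epsilon$, and
$$\|u_{s+1}\|_n\le(1-\eta\hat\lambda_++\eta\epsilon)\|u_s\|_n .$$
The factor is at most $1-\eta/(2\bar\tau)$ if $\bar\tau=1/\hat\lambda_+$. It is at most $1+1/(2t)$ if $\bar\tau=\eta_t$. Either bound gives (12) at the next index.

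Let $u_s^K$ be the residuals of kernel GD. Their recursion differs from that of $u_s$ by terms of norm at most $\eta\epsilon\|u_s\|_n$. On the range of $\mathbf K$ we have $\eta\sum_{s<t}\|(I-\eta\mathbf K/n)^s\|\le\bar\tau$. Hence $\eta\sum_{s<t}\|u_s-u_s^K\|_n\le2\epsilon\bar\tau^2Y$. Summing the increments gives
$$\|f_t-f_t^K\|_\infty\le2\epsilon\bar\tau Y(1+u_0^2\bar\tau)\lesssim\bar\tau^3Y^2\sqrt{\log m/m}.$$
Condition (1) completes the proof. ∎
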